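# Optimal Lipschitz Constants for the Finite-Precision Execution of Linear Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-based certification multiplies the operator norms of a network's layers. Those norms describe real arithmetic, so the certificate for a floating-point execution carries an additive rounding term. We ask whether a better implementation of the layers could make that term unnecessary. Among all maps between representable vectors that approximate a linear layer, however they are computed, how small can the Lipschitz constant be?

We determine the worst case over $n\times n$ layers of operator norm at most 1, in every $\ell_p$ norm. In floating point, at normwise accuracy $\delta$, the least constant is $\Theta(n^{1/p}/\delta)$, and a longer significand does not reduce it. In fixed point it is $n^{1/p-1/p^2}$ up to a factor $O(\log^3 n)$, and exactly 1 in $\ell_1$ and $\ell_\infty$. The exponent is largest for the Euclidean norm. There the answer is $n^{1/4}$, whereas correctly rounding the exact product gives $n^{1/2}$. We attain it by letting each row read the input on its own randomly staggered grid, and clipping the resulting error scale by scale.

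Consequently, no choice of kernel lets a layerwise spectral-norm analysis at fixed precision drop its additive term without a loss polynomial in the width. With other norms it can be dropped: a known universal architecture has a fixed-point execution whose $\ell_2$ certificate needs only one ceiling operation, at any width and depth.

## 1 Introduction

A classifier is *robust* at an input $x$ if it assigns the same class to every input within distance $\varepsilon$ of $x$. Lipschitz-based certification [6, 13] proves this from one forward pass, by comparing the output margin with $\varepsilon$ times a Lipschitz constant of the network. The constant is usually a product with one factor per layer.

The factors are computed for real arithmetic. Murray [16] shows that rounding can refute the resulting certificates, even those of a formally verified certifier [19]. He observes that Lipschitz reasoning does not apply to the floating-point execution itself, because rounding makes the output jump. His sound check therefore passes through the real-arithmetic network and pays an additive deviation term on the way there and on the way back.

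That observation takes the arithmetic as given. But representable inputs are discrete too, so a jump need not be large relative to the input step that causes it. Moreover, whoever deploys a network may choose how its layers are computed. They could accumulate exactly, round the outputs jointly, or give up some accuracy in exchange for regularity. If some such choice kept each executed layer's Lipschitz constant near its operator norm, the classical check would apply directly to the deployed network. Is the obstacle the usual arithmetic, or is it the number format?

We answer this by minimising the Lipschitz constant over *all* implementations of a linear layer (Section 2). The table gives the worst case over $n\times n$ matrices of operator norm at most 1. Entries are up to constant factors, and the two starred entries are up to a factor $O(\log^3 n)$.

| | $\ell_1$ | $\ell_2$ | $\ell_p$ | $\ell_\infty$ |
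|---|---|---|---|---|
| Floating point, best at accuracy $\delta$ | $n/\delta$ | $\sqrt n/\delta$ | $n^{1/p}/\delta$ | $1/\delta$ |
| Fixed point, exact product rounded | $n$ | $\sqrt n$ | $n^{1/p}$ | $1$ |
| Fixed point, best | exactly $1$ | $n^{1/4}$ (*) | $n^{1/p-1/p^2}$ (*) | exactly $1$ |

In floating point the format is the obstacle (Section 3). In fixed point a counting argument gives a lower bound well below what rounding achieves (Section 4). Our main result is that the counting bound is the true worst case, up to logarithmic factors, for every $p$ (Section 5). At $p=1$ and $p=\infty$ we find the least constant of every matrix exactly, which yields a certificate with no accumulated rounding term (Section 6).

The proofs are not mechanised, and we report no experiments. The construction of Section 5 settles the exponent, but its constants are too large for it to be a practical kernel.

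## 2 Background and Motivation

### 2.1 Lipschitz-Based Certification

Throughout, $n\ge2$, $1\le p\le\infty$ and $1/p+1/q=1$, and we abbreviate
$$V\triangleq n^{1/p}.$$
For a matrix $W$, $\|W\|_p$ is the operator norm on $\ell_p$. Thus $\|W\|_1$ is the largest absolute column sum and $\|W\|_\infty$ the largest absolute row sum. For a map $F$ defined on a subset of $\mathbb R^n$,
$$\mathrm{Lip}_p(F)\triangleq\sup_{x\ne x'}\frac{\|F(x)-F(x')\|_p}{\|x-x'\|_p}.$$

A *margin* is the score of the predicted class minus that of a competing class. If a margin $m$ is $M$-Lipschitz, then $m(x)>M\varepsilon$ keeps it positive on the $\varepsilon$-ball around $x$. Murray's check [16] for the floating-point margin $\hat m$ has the form
$$\hat m(x)>M\varepsilon+E_{\mathrm{ctr}}+E_{\mathrm{ball}},$$
where the last two terms bound the deviation from real arithmetic at the centre and over the ball.

### 2.2 Formats and Implementations

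Let $u$ be the unit roundoff, with $1/u$ a power of two. The floating-point numbers, with unbounded exponent, are
$$\mathbb F\triangleq\{m2^e: m,e\in\mathbb Z,\ |m|\le1/u\}.$$
Writing $\mathrm{fl}$ for rounding to nearest, we have
$$|\mathrm{fl}(y)-y|\le u|y|,\qquad |a-b|\ge u\max(|a|,|b|)\quad\text{for distinct }a,b\in\mathbb F. \tag{1}$$
The fixed-point numbers, measured in grid units, are the integers.

**Definition 2.1.** Let $W\in\mathbb R^{n\times n}$.

(i) Suppose $\|W\|_p\le1$. A *floating-point implementation* of $W$ with accuracy $\delta$ is a map $F:\mathbb F^n\to\mathbb F^n$ with $\|F(x)-Wx\|_p\le\delta\|x\|_p$ for all $x$. We write $\Phi_p(W,\delta)$ for the infimum of $\mathrm{Lip}_p(F)$ over these maps.

(ii) A *fixed-point implementation* of $W$ is a map $F:\mathbb Z^n\to\mathbb Z^n$ whose *error* $\sup_x\|F(x)-Wx\|_\infty$ is finite. We write $\Lambda_p(W)$ for the infimum of $\mathrm{Lip}_p(F)$ over these maps.

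Nothing is assumed about how $F$ is computed. Our upper bounds extend to rectangular matrices by padding with zeros. If the input grid has spacing $g$ and the output grid has spacing $g'$, rescaling shows that the least fixed-point constant is
$$(g'/g)\,\Lambda_p\big((g/g')W\big). \tag{2}$$
So each extra output bit corresponds to doubling $W$.

**Rounding the exact product.** Distinct integer vectors are at distance at least 1. For any offsets $c\in\mathbb R^n$, the implementation $\lfloor Wx+c\rfloor$ therefore has constant at most $\|W\|_p+V$.

No choice of offsets avoids the term $V$ in general. Suppose $1,W_{11},\dots,W_{n1}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem the points $zWe_1+c$, for $z\in\mathbb Z$, are dense modulo 1. Some unit step in the first input then changes all $n$ outputs, so the constant is at least $V$.

## 3 The Least Lipschitz Constant in Floating Point

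A small floating-point input moves in small steps, while a large output can move only in large ones. An implementation with a modest Lipschitz constant must therefore ignore small inputs altogether, and this costs accuracy.

**Theorem 3.1 (Floating-point trade-off).** *For $2u\le\delta\le1/12$,*
$$\frac{n^{1/p}}{30\,\delta}\ \le\ \sup_{\|W\|_p\le1}\Phi_p(W,\delta)\ \le\ \frac{5\,n^{1/p}}{\delta}.$$
*The lower bound holds for every $W$ with $\|W\|_p\le1$ that has a row whose entries all have magnitude $n^{-1/q}$.*

One such matrix has this row and zeros elsewhere. For $p=2$, any normalised Hadamard matrix is another.

*Proof of the lower bound.* Let the row be the first. By changing signs of inputs, we may assume its entries are positive. Let $a\le1$ be the power of two in $(6\delta,12\delta]$. Let $x$ have ones in its first $\lceil n/2\rceil$ coordinates and zeros elsewhere, and obtain $x'$ by replacing the zeros with $a$. Both vectors have norm at most $V$. Since $\lfloor n/2\rfloor\ge n/3$,
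$$(Wx)_1\ge V/2,\qquad (Wx')_1-(Wx)_1\ge aV/3>2\delta V.$$
Every implementation $F$ with accuracy $\delta$ thus has $F_1(x)\ge5V/12$ and $F_1(x')\ne F_1(x)$.

All multiples of $ua$ in $[0,a]$ lie in $\mathbb F$. We can therefore walk from $x$ to $x'$ in $\mathbb F^n$, changing one coordinate by $ua$ at each step. By (1), the first step that changes $F_1$ changes it by at least $5uV/12$. Hence $\mathrm{Lip}_p(F)\ge5V/(12a)\ge V/(30\delta)$. ∎

*Proof of the upper bound.* Let $S_\tau$ apply the soft threshold $y\mapsto\operatorname{sign}(y)\max(|y|-\tau,0)$ to each coordinate, and put $\eta\triangleq\delta/(2V)$. For each $x$, the equation
$$\tau=\eta\,\|S_\tau x\|_p$$
has a unique solution $\tau(x)\ge0$, because its right side is continuous and nonincreasing in $\tau$. Define
$$F(x)\triangleq\mathrm{fl}\big(WS_{\tau(x)}x\big),$$
with the product exact and each entry rounded once. We have $\|S_{\tau(x)}x-x\|_p\le V\tau(x)\le\frac\delta2\|x\|_p$. So $F$ has accuracy $\delta/2+u\le\delta$.

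Now take $x\ne x'$ with thresholds $\tau\ge\tau'$. Then
$$\tau-\tau'\le\eta\big(\|S_{\tau'}x\|_p-\|S_{\tau'}x'\|_p\big)\le\eta\|x-x'\|_p,$$
and consequently
$$\|S_\tau x-S_{\tau'}x'\|_p\le\|x-x'\|_p+V(\tau-\tau')\le2\|x-x'\|_p.$$

Suppose first that $\max(|x_j|,|x'_j|)\le\tau$ wherever $x_j\ne x'_j$. Then $S_\tau x'=S_\tau x$, so $\tau'=\tau$ by uniqueness, and $F(x')=F(x)$.

Otherwise (1) gives $\|x-x'\|_p\ge u\tau$. The two final roundings then contribute at most $u(\tau+\tau')/\eta\le(4V/\delta)\|x-x'\|_p$. Hence $\mathrm{Lip}_p(F)\le2+4V/\delta\le5V/\delta$. ∎

The nonzero input coordinates used by the lower bound lie in $[u^2,1]$, so it also holds for float32 and float64 with their finite exponent ranges. In either format, every implementation of a width-1024 normalised Hadamard layer with accuracy $10^{-3}$ has $\ell_2$ constant above 1000.

## 4 A Lower Bound in Fixed Point

An evenly spaced format removes the mismatch between step sizes, but a second obstacle remains. A dense layer spreads a unit input step thinly over many outputs. An integer implementation must deliver the same total movement in whole units, which is more expensive in $\ell_p$.

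**Lemma 4.1 (Counting output steps).** *Let $p<\infty$, $d\in\mathbb Z^n$, and let $N\ge1$ be an integer. Suppose $F$ takes integer values at $0,d,\dots,Nd$, and $\|F(x)-Wx\|_\infty\le\eta$ at $x=0$ and $x=Nd$. Then for some $0\le m<N$,*
$$\|F((m+1)d)-F(md)\|_p^p\ \ge\ \|Wd\|_1-2n\eta/N.$$

*Proof.* The $N$ increments sum to a vector of $\ell_1$ norm at least $N\|Wd\|_1-2n\eta$. Every integer vector $y$ satisfies $\|y\|_p^p\ge\|y\|_1$. ∎

The lemma uses only a finite range of inputs, so it applies to finite word lengths as well. Letting $N\to\infty$ gives the following.

**Theorem 4.2 (Fixed-point lower bound).** *Every $W$ satisfies $\Lambda_p(W)\ge\|W\|_p$ and, for $p<\infty$,*
$$\Lambda_p(W)\ge\|W\|_1^{1/p}.$$

*Proof.* For an implementation $F$, we have $(F(Nd)-F(0))/N\to Wd$ for each $d\in\mathbb Z^n$. Integer directions are dense, which gives the first bound. For the second, apply Lemma 4.1 with $d=e_j$, where column $j$ has the largest $\ell_1$ norm. ∎

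A normalised Hadamard matrix has $\|W\|_1=\sqrt n$, so $\Lambda_2(W)\ge n^{1/4}$. A Haar-random orthogonal matrix has $\|W\|_1\ge\sqrt n/2$ with probability tending to 1, since each column is uniform on the sphere. The obstacle is thus present for typical orthogonal layers. A layerwise analysis can respond with more precision or with an additive term, and we can bound the cost of each.

**Corollary 4.3 (Precision must grow with depth).** *Consider $J$ normalised Hadamard layers, the $k$-th implemented from a grid of spacing $g_{k-1}$ to one of spacing $g_k$. If the product of their $\ell_2$ Lipschitz constants is $\Pi$, then*
$$\log_2(g_0/g_J)\ \ge\ \tfrac J2\log_2n-2\log_2\Pi.$$

*Proof.* By (2) and Theorem 4.2, layer $k$ has constant at least $(\sqrt n\,g_k/g_{k-1})^{1/2}$. Multiply these bounds. ∎

When $n$ is a power of four, $\frac12\log_2n$ new bits per layer suffice to compute these layers *exactly*. Each bit saved relative to that exact execution multiplies the lower bound on $\Pi$ by $\sqrt2$.

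**Corollary 4.4 (The additive term).** *Suppose a fixed-point implementation of $W$ satisfies*
$$\|F(x)-F(x')\|_2\le M\|x-x'\|_2+E\quad\text{for all }x,x',$$
*where $0<M\le\frac12\|W\|_1^{1/2}$. Then $E\ge\|W\|_1/(6M)$.*

*Proof.* Put $a=\|W\|_1$ and $k=\lfloor a/(4M^2)\rfloor\ge a/(8M^2)$. Apply Lemma 4.1 with $d=ke_j$ for a column of $\ell_1$ norm $a$, and let $N\to\infty$. This gives $\sqrt{ka}\le Mk+E$. Since $Mk\le\frac12\sqrt{ka}$, we get $E\ge\frac12\sqrt{ka}\ge a/(6M)$. ∎

For a normalised Hadamard layer, rounding the exact product achieves $M=1$ and $E=\sqrt n$. With $M$ bounded, no implementation improves on this additive term by more than a constant factor.

## 5 Attaining the Bound by Staggered Reads

For orthogonal layers we now have a lower bound of order $n^{1/4}$ and an upper bound of order $n^{1/2}$. This section closes the gap in the exponent, for all $p$.

**Theorem 5.1 (Lipschitz implementation).** *Let $1<p<\infty$, $L\ge1$ and $\|W\|_p\le L$. Put*
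$$D\triangleq Ln^{1/q},\qquad \lambda\triangleq6\ln(2n).$$
*Then $W$ has a fixed-point implementation $F$, with error at most $n\log_2(2n)$, such that*
$$\mathrm{Lip}_p(F)\le\|W\|_p+74\,\lambda^3D^{1/p}.$$

The matrix whose first column is constant and equal to $L/V$, with zeros elsewhere, has $\|W\|_p=L$ and $\|W\|_1=D$. Theorems 4.2 and 5.1 therefore give
$$\max\big(L,\ L^{1/p}n^{1/(pq)}\big)\ \le\ \sup_{\|W\|_p\le L}\Lambda_p(W)\ \le\ L+O\big(L^{1/p}n^{1/(pq)}\log^3n\big),$$
with an absolute implied constant. The case $L=1$ is the entry in our table, and by (2) larger $L$ covers every number of extra output bits. The two theorems also determine $\Lambda_2(W)=n^{1/4+o(1)}$ for each orthogonal matrix with $\|W\|_1=\Omega(\sqrt n)$.

**The idea.** Take $p=2$ and entries $\pm1/\sqrt n$. A unit input step must move about $\sqrt n$ outputs on average, and we want it never to move many more. So we let each row read each input on a grid of spacing about $\sqrt n$, with its own random offset. A step is then seen by only about $\sqrt n$ rows.

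This alone is not enough. An adversary can place all $n$ inputs next to the grid points of one row and step across them together. That row moves by about $n$ while the input moves by $\sqrt n$. We prevent this by splitting the reading error into dyadic scales and clipping each. A clipped row loses the protection of its coarse reads, but we show that few rows are clipped at *every* input.

If $L\ge V$, then $D\ge n$, and $F(x)=\lfloor Wx\rfloor$ already proves the theorem. From now on assume $1\le L<V$, and put
$$B\triangleq V/L=n/D,\qquad\text{noting that}\quad D=LV^{p-1}\ge1.$$

### 5.1 Periods and Offsets

Write $\omega_{ij}\triangleq|W_{ij}|/L$. Since $\|W\|_p=\|W^\top\|_q\le L$,
$$\sum_i\omega_{ij}^p\le1,\qquad\sum_j\omega_{ij}^q\le1. \tag{3}$$
Row $i$ will refresh its reading of input $j$ at roughly the rate
$$\rho_{ij}\triangleq D\max(\omega_{ij}^p,\,1/n).$$
We have $\sum_i\rho_{ij}\le2D$ and $\rho_{ij}\ge1/B$. A maximum dominates a weighted geometric mean, so also $\rho_{ij}\ge D\omega_{ij}n^{-1/q}=|W_{ij}|$.

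The *period* $P_{ij}$ is the largest power of two not exceeding $\max(1,1/\rho_{ij})$. Let $P$ be the largest power of two not exceeding $B$. Every $P_{ij}$ divides $P$, we have $P\le V\le n$, and
$$\sum_i\frac1{P_{ij}}\le4D,\qquad P_{ij}>1\ \Longrightarrow\ P_{ij}\le\frac1{\rho_{ij}}\ \text{ and }\ |W_{ij}|P_{ij}\le1. \tag{4}$$

Choose independent offsets $o_{ij}$, uniform on $\{0,\dots,P_{ij}-1\}$, and define
$$r_{ij}(z)\triangleq(z+o_{ij})\bmod P_{ij},\qquad R_i(x)\triangleq\sum_jW_{ij}\big(x_j-r_{ij}(x_j)\big).$$
Call $z\in\mathbb Z$ a *break* of $(i,j)$ if $r_{ij}(z)=0$. The reading $z-r_{ij}(z)$ changes between $z-1$ and $z$ exactly when $z$ is a break.

The variances below are governed by $v_{ij}\triangleq W_{ij}^2/\rho_{ij}$. The lower bounds on $\rho_{ij}$ give
$$v_{ij}\le L\omega_{ij},\qquad v_{ij}\le LV\omega_{ij}^2,\qquad v_{ij}\le\frac{L^2}{D}\,\omega_{ij}^{2-p}\quad(\text{the last for }p<2). \tag{5}$$
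By the first of these, (3) and Hölder's inequality,
$$\sum_iv_{ij}\le D,\qquad U\triangleq\max_i\sum_jv_{ij}\le LV. \tag{6}$$

### 5.2 Bands and Clipping

For $f:\mathbb Z\to\mathbb R$, let $A_tf(z)\triangleq\frac1t\sum_{m=0}^{t-1}f(z+m)$. Let $\mathcal T$ be the set of powers of two $t$ with $1\le t<P$, so that $|\mathcal T|\le\log_2n\le\lambda$. For $t\in\mathcal T$, the *band* of the reading error at scale $t$ is
$$H_i^t(x)\triangleq\sum_jh_{ij}^t(x_j),\qquad h^t_{ij}\triangleq W_{ij}\,(A_tr_{ij}-A_{2t}r_{ij}).$$
The bands telescope, and $A_Pr_{ij}$ is the constant $(P_{ij}-1)/2$. Hence
$$R(x)=Wx-c-\sum_{t\in\mathcal T}H^t(x),\qquad c_i\triangleq\tfrac12\sum_jW_{ij}(P_{ij}-1). \tag{7}$$

**Lemma 5.2 (One entry of a band).** *For all $i,j,z$ and $t\in\mathcal T$:*

*(i) $h^t_{ij}(z)$ has mean zero, magnitude at most $1/2$, and variance at most $tv_{ij}/4$.*

*(ii) $h^t_{ij}(z+1)-h^t_{ij}(z)$ has mean zero, magnitude at most $1/(2t)$, and variance at most $v_{ij}/t$. It vanishes unless $(i,j)$ has a break in $(z,z+2t]$.*

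*Proof.* If $t\ge P_{ij}$, then $h_{ij}^t=0$. Otherwise let $\chi(z)$ indicate a break in $(z,z+t]$, an event of probability $t/P_{ij}$. Put
$$f(z)\triangleq W_{ij}\big(r_{ij}(z)-r_{ij}(z+t)\big)=W_{ij}\big(P_{ij}\chi(z)-t\big).$$
By (4), $f(z)$ has mean zero, magnitude at most 1 and variance at most $tW_{ij}^2P_{ij}\le tv_{ij}$. Any two of its values differ by at most 1. Both claims now follow from the identities
$$h_{ij}^t(z)=\tfrac12A_tf(z),\qquad h_{ij}^t(z+1)-h_{ij}^t(z)=\frac{f(z+t)-f(z)}{2t}$$
and the triangle inequality for standard deviations. ∎

We clip band $t$ at the level $T_t\triangleq Vt^{q-1}$. This choice satisfies
$$T_t\ge V\ge B,\qquad T_t^{p-1}=tD/L,\qquad tUB\le T_t^2. \tag{8}$$
Only the last claim needs an argument. It is equivalent to $t^{3-2q}U\le LV$. For $p\le3$ we have $3-2q\le0$, and (6) suffices. For $p>3$, (5) gives
$$v_{ij}\le L\omega_{ij}\min(1,V\omega_{ij})\le LV^{q-1}\omega_{ij}^q,$$
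so $U\le LV^{q-1}$ by (3). Since $t\le V$, it follows that $t^{3-2q}U\le LV^{2-q}\le LV$.

Let $\bar H_i^t(x)$ be $H_i^t(x)$ clipped to $[-T_t,T_t]$. The implementation is
$$G(x)\triangleq Wx-c-\sum_{t\in\mathcal T}\bar H^t(x),\qquad F(x)\triangleq\lfloor G(x)\rfloor. \tag{9}$$
By (4) and Lemma 5.2(i), both $|c_i|$ and $|\bar H_i^t(x)|$ are at most $n/2$. The error of $F$ is therefore at most $1+\frac n2\log_2(2n)\le n\log_2(2n)$.

### 5.3 Offsets That Work at Every Input

A *move* is a nonzero vector $d\in\{-1,0,1\}^n$. We write $S$ for its support and $k\triangleq|S|$. Given a point $x$, a move $d$ and a scale $t$, put
$$\Delta_i\triangleq H_i^t(x+d)-H_i^t(x),\qquad s_i\triangleq\frac1t\sum_{j\in S}v_{ij}.$$
The *excess* $\mu_i$ of row $i$ is the least nonnegative number with
$$|\Delta_i|\le\sqrt{2s_i(\lambda+\mu_i)}+(\lambda+\mu_i)/t. \tag{10}$$

We use Bernstein's inequality in the following form [5, Theorem 2.10]. Let $X$ be a sum of independent mean-zero variables, each of magnitude at most $b$, with total variance at most $v$. Then for $y>0$,
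$$\Pr\big[\,|X|>\sqrt{2vy}+by/3\,\big]\le2e^{-y}. \tag{11}$$

**Lemma 5.3 (Good offsets).** *With probability at least $3/4$, all of the following hold.*

*(a) For every $j$ and $z$, at most $8\lambda D$ rows $i$ have $z$ as a break of $(i,j)$.*

*(b) For every $x\in\mathbb Z^n$ and $t\in\mathcal T$, at most $\lambda D$ rows have $|H_i^t(x)|>T_t$.*

*(c) For every $x\in\mathbb Z^n$, every move $d$ and every $t\in\mathcal T$, $\sum_i\mu_i\le2\lambda k$.*

*Proof.* Different rows use independent offsets. Every quantity in the lemma depends on $z$ or $x$ only modulo $P\le n$. Recall that $e^{-\lambda}=(2n)^{-6}$.

(a) For fixed $j$ and $z$, the count is a sum of independent indicators, with mean and variance at most $4D$ by (4). By (11), it exceeds $4D+\sqrt{8D\lambda}+\lambda/3\le8\lambda D$ with probability at most $2e^{-\lambda}$. There are at most $n^2$ cases, so (a) fails with probability at most $1/32$.

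(b) Fix $x$ and $t$. By Lemma 5.2(i), we may apply (11) to $H_i^t(x)$ with $v=tU/4$, $b=1/2$ and $y=B$. By (8), the resulting threshold is at most $T_t/\sqrt2+T_t/6<T_t$. So each row is clipped with probability at most $2e^{-B}$.

The number $N$ of clipped rows therefore satisfies $\mathbb E\,e^{BN}\le3^n$. Since $BD=n$, Markov's inequality gives
$$\Pr[N>\lambda D]\le3^ne^{-\lambda n}.$$
There are at most $n\cdot n^n\le n^{2n}$ cases, so (b) fails with probability at most $3/64$.

(c) Fix $x$, $d$ and $t$. Lemma 5.2(ii) and (11) give $\Pr[\mu_i>y]\le2e^{-\lambda-y}$ for $y\ge0$. Integrating, $\mathbb E\,e^{\mu_i/2}\le1+2e^{-\lambda}$. By independence,
$$\Pr\Big[\sum_i\mu_i>2\lambda k\Big]\le(1+2e^{-\lambda})^ne^{-\lambda k}\le2e^{-\lambda k}.$$
The excesses depend only on $t$, on $d$, and on the residues of the $k$ coordinates of $x$ in $S$. For each $k$ there are at most $n(2n^2)^k\le(2n^3)^k$ cases. So (c) fails with probability at most $2\sum_{k\ge1}32^{-k}=2/31$.

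The three failure probabilities sum to less than $1/4$. ∎

### 5.4 The Lipschitz Bound

Fix offsets satisfying (a)–(c). The rest of the argument is deterministic.

**Lemma 5.4 (One clipped band).** *For every $x$, every move $d$ with support size $k$, and every $t\in\mathcal T$,*
$$\|\bar H^t(x+d)-\bar H^t(x)\|_p\le64\,\lambda^{1+1/p}(kD)^{1/p}.$$

*Proof.* Write $T=T_t$ and $I=\{i:\Delta_i\ne0\}$. By Lemma 5.2(ii) and (a), $|I|\le16t\lambda kD$. Row $i$ of the clipped band changes by at most $\min(|\Delta_i|,2T)$. By (10), this is at most $\alpha_i+\beta_i+\gamma_i+\zeta_i$, where
$$\alpha_i=\mathbf 1_I(i)\sqrt{2\lambda s_i},\qquad\beta_i=\mathbf 1_I(i)\,\frac\lambda t,\qquad\gamma_i=\min\big(\sqrt{2s_i\mu_i},\,2T\big),\qquad\zeta_i=\min\Big(\frac{\mu_i}t,\,2T\Big).$$
It suffices to bound the $p$-th power of the $\ell_p$ norm of each of these four vectors by $16^p\lambda^{p+1}kD$.

For every $p$, the bound on $|I|$, property (c) and (8) give
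$$\|\beta\|_p^p\le16\lambda^{p+1}kD,\qquad\|\zeta\|_p^p\le(2T)^{p-1}\,\frac{2\lambda k}t\le2^p\lambda kD.$$
For $\alpha$ and $\gamma$ we distinguish two cases.

*Case $p\ge2$.* Let $\xi$ have independent uniform signs on $S$ and zeros elsewhere. By Jensen's inequality in each row,
$$\sum_i\Big(\sum_{j\in S}\omega_{ij}^2\Big)^{p/2}\le L^{-p}\,\mathbb E\|W\xi\|_p^p\le k.$$
The second bound in (5) therefore gives
$$\|\alpha\|_p^p\le(2\lambda LV)^{p/2}k\le(2\lambda)^{p/2}kD,$$
where $(LV)^{p/2}\le LV^{p-1}=D$ because $L\le V$. Next, $s_i\le LV/t\le LT/t$ by (6) and (8). Using (c) and (8),
$$\|\gamma\|_p^p\le(2T)^{p-2}\sum_i2s_i\mu_i\le2^p\lambda k\,\frac{LT^{p-1}}t=2^p\lambda kD.$$

*Case $p<2$.* By (6), $\sum_is_i\le kD/t$. Hölder's inequality gives
$$\|\alpha\|_p^p\le|I|^{1-p/2}\Big(2\lambda\sum_is_i\Big)^{p/2}\le16\lambda kD\,t^{1-p}\le16\lambda kD.$$
Put $\nu=p/(2-p)>1$. By (3) and the third bound in (5), each column of $(v_{ij})$ has $\ell_\nu$ norm at most $L^2/D$. Hence $\|s\|_\nu\le kL^2/D$. Hölder's inequality with exponents $2/p$ and $2/(2-p)$ now gives
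$$\|\gamma\|_p^p\le\Big(2\|s\|_\nu\sum_i\mu_i\Big)^{p/2}\le(4\lambda)^{p/2}\,k^pL^pD^{-p/2}.$$
Since $k^{p-1}L^p\le n^{p-1}L^p=D^p$, this is at most $4\lambda kD^{p/2}\le4\lambda kD$. ∎

*Proof of Theorem 5.1.* Put $e(x)\triangleq F(x)-Wx$. We show that $\mathrm{Lip}_p(e)\le74\lambda^3D^{1/p}$. By (9),
$$e=(F-G)-c-\sum_{t\in\mathcal T}\bar H^t.$$

First consider a move $d$. By (b), all but at most $2\lambda^2D$ rows are unclipped in every band at both $x$ and $x+d$. For those rows, (7) gives $G_i=R_i$ at both points. By (a), $R_i$ differs between the two points in at most $8\lambda kD$ rows.

So $G$, and with it $F-G$, changes in at most $10\lambda^2kD$ coordinates. Each coordinate of $F-G$ lies in $(-1,0]$, so its change has $\ell_p$ norm at most $(10\lambda^2kD)^{1/p}$. Adding Lemma 5.4 for at most $\lambda$ bands gives
$$\|e(x+d)-e(x)\|_p\le74\,\lambda^{2+1/p}D^{1/p}\,k^{1/p}. \tag{12}$$

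An arbitrary nonzero $d\in\mathbb Z^n$ is the sum of the moves $d^{(a)}$, for $1\le a\le\|d\|_\infty$, where $d^{(a)}_j=\operatorname{sign}(d_j)\,\mathbf 1[|d_j|\ge a]$. Let $k_a$ be their support sizes, and let $d_1^*\ge\dots\ge d_n^*$ list the numbers $|d_j|$. Then
$$\sum_ak_a^{1/p}=\sum_{j=1}^nd_j^*\big(j^{1/p}-(j-1)^{1/p}\big)\le\sum_{j=1}^nd_j^*\,j^{-1/q}\le\Big(\sum_{j=1}^n\frac1j\Big)^{1/q}\|d\|_p\le\lambda^{1/q}\|d\|_p.$$
Summing (12) along these moves proves the bound on $\mathrm{Lip}_p(e)$. ∎

**A fast and accurate special case.** For the normalised Walsh–Hadamard matrix $W$, with $n$ a power of four, a simpler implementation attains the same exponent. Multiply $x$ by the integer $\sqrt n$. Then run the $\log_2n$ stages of the fast transform, replacing each butterfly $(a,b)\mapsto(\frac{a+b}2,\frac{a-b}2)$ by
$$(a,b)\mapsto\big(\lfloor a/2\rfloor+\lfloor b/2\rfloor,\ \lceil a/2\rceil-\lceil b/2\rceil\big).$$
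This alternates unit steps between the two outputs, as a balancer does in a counting network [3], so it is 1-Lipschitz in $\ell_1$. Each stage adds error at most 1 per coordinate, and the exact stages are 1-Lipschitz in $\ell_\infty$. The total error is thus at most $\log_2n$.

Across an input difference $d$, the error vector changes by at most $2\sqrt n\|d\|_1$ in $\ell_1$ and at most $2\log_2n$ in $\ell_\infty$. Using $\|y\|_2^2\le\|y\|_1\|y\|_\infty$ and $\|d\|_1\le\|d\|_2^2$, we obtain
$$\mathrm{Lip}_2(F)\le1+2n^{1/4}\sqrt{\log_2n}.$$

## 6 Exactly Lipschitz Execution in $\ell_1$ and $\ell_\infty$

The exponent $1/(pq)$ vanishes at both ends of the range of $p$, and there the logarithms disappear too. For $\ell_\infty$ we need only the familiar inequality
$$\big|\lfloor a\rfloor-\lfloor b\rfloor\big|\le\big\lceil|a-b|\big\rceil. \tag{13}$$
For $\ell_1$ we use Tijdeman's chairman assignment theorem [18]. Given nonnegative weights $\pi_0,\dots,\pi_n$ summing to 1, there is an infinite sequence of indices in which the number $N_i(m)$ of occurrences of $i$ among the first $m$ terms satisfies $|N_i(m)-\pi_im|<1$ for all $i$ and $m$.

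**Theorem 6.1 (Exact constants).** *For every $W$, $\Lambda_1(W)=\lceil\|W\|_1\rceil$ and $\Lambda_\infty(W)=\lceil\|W\|_\infty\rceil$.*

*Proof.* On $\mathbb Z^n$, both metrics are path metrics with edges of length 1. A finite Lipschitz constant is therefore a supremum over edges, and so an integer. Theorem 4.2 gives the lower bounds. By (13), $\lfloor Wx\rfloor$ attains the bound in $\ell_\infty$.

For $\ell_1$, assume $W\ne0$ and put $M=\lceil\|W\|_1\rceil$. For each column $j$, take Tijdeman's counts $N_{ij}$ for the weights $\pi_i=|W_{ij}|/M$, with the remaining weight on index 0. Define
$$F_i(x)=\sum_j\operatorname{sign}(W_{ij}x_j)\,N_{ij}(M|x_j|).$$
Its error is at most $n$. A unit step in one input adds or removes $M$ terms of one sequence, so it moves $F$ by at most $M$ in $\ell_1$. ∎

The $\ell_\infty$ case is useful even when robustness is measured in $\ell_2$, because only the first layer has to use the norm of the input space.

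**Corollary 6.2 (Fixed-point $\ell_2$ certificate).** *Consider a network on integer inputs, with layers of any widths computing $z_k=\varphi_k(\lfloor W_kz_{k-1}+b_k\rfloor)$. Suppose:*

*(i) every row of $W_1$ has Euclidean norm at most $M$;*

*(ii) $\|W_k\|_\infty\le1$ for $k\ge2$;*

*(iii) each $\varphi_k$ maps integer vectors to integer vectors and is 1-Lipschitz in $\ell_\infty$.*

*If every executed margin at $x$ exceeds $2\lceil M\varepsilon\rceil$, then the executed network assigns the same class to every integer $x'$ with $\|x-x'\|_2\le\varepsilon$.*

*Proof.* By Cauchy–Schwarz and (13), the two outputs of the first layer differ by at most the integer $\lceil M\varepsilon\rceil$ in $\ell_\infty$. By (13), every later layer preserves this integer bound. Each margin therefore changes by at most $2\lceil M\varepsilon\rceil$. ∎

When $M\varepsilon$ is an integer, this is exactly the real-arithmetic check for these norm constraints. For fixed-point weights, a sufficiently wide integer accumulator followed by an arithmetic shift computes each layer as required. The rounding rule matters: ties-to-even violates (13), since it sends $1/2$ and $3/2$ to 0 and 2.

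Condition (iii) holds for ReLU, saturation and sorting activations. Conditions (i) and (ii) are the constraints of Anil et al. [2], who prove that in real arithmetic, with pairwise sorting, such networks approximate every scalar $M$-Lipschitz function on a compact set. Whether they can be trained to compete with spectral-norm networks is a separate question.

## 7 Related Work

**Certification under rounding.** Our question comes from Murray [16], who bounds the deviation of the standard floating-point execution. Jia and Rinard [10] and Szász et al. [17] refute other verifiers by exploiting the deployed arithmetic. All three analyse given executions, whereas our lower bounds hold for every implementation. Theorem 3.1 and Corollary 4.4 explain why Murray's analysis has an additive term. They do not show that the size of his term is optimal.

Quantised networks have been certified by interval propagation [12] and by randomised smoothing [14]. Lin et al. [15] control the Lipschitz constants of the real-arithmetic layers to limit the amplification of perturbations by quantisation. Theorem 4.2 limits how closely the quantised layers can match those constants. We know of no earlier bound on $\Lambda_p$ for general matrices and $1<p<\infty$ that improves on the immediate $\|W\|_p+n^{1/p}$.

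**Stable rounding.** Kindler et al. [11] construct randomised roundings under which a fixed pair of nearby points is likely to be rounded alike. Vander Woude et al. [20] bound the number of values that a deterministic rounding takes on a small ball. Neither guarantee gives a Lipschitz bound for all pairs. Indeed, no nonconstant rounding of $\mathbb R^n$ is Lipschitz, and our construction relies on the discreteness of the input.

Memoryless worker-task assignment [4] is closer in spirit. It asks for a deterministic function whose output changes in few places under each unit change of the input. Lipschitz maps on lattices have also been studied as extension problems [7] and as bijection problems [8].

**Techniques.** Randomly shifted grids are a standard device, reviewed in [20]. Choosing rates from the magnitudes of the entries follows matrix sparsification [1]. Controlling a sparse random matrix by treating its few overloaded rows separately goes back at least to Feige and Ofek [9]. Here the overloaded rows depend on the input, so the treatment must itself be Lipschitz. That is the purpose of clipping band by band.

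## 8 Conclusion

We determined how Lipschitz a finite-precision linear layer can be in the worst case: up to a constant factor in floating point, up to a factor $O(\log^3n)$ in fixed point, and exactly for fixed point in $\ell_1$ and $\ell_\infty$. Floating point trades accuracy against the Lipschitz constant in every norm. Fixed point admits implementations with polynomially smaller constants than correct rounding, but a dense orthogonal layer still loses a factor of order $n^{1/4}$. These lower bounds concern individual layers. They do not exclude certificates that reason about the whole network in another way.

Three questions remain. The first is whether the logarithmic factor in Theorem 5.1 can be removed. The second is whether its exponent can be attained for every matrix with polylogarithmic error, as it can for the Walsh–Hadamard transform. The third is whether $\Lambda_2(W)$ is within a polylogarithmic factor of $1+\|W\|_2+\|W\|_1^{1/2}$ for every nonzero $W$. We have shown this when $\|W\|_2\ge1$ and $\|W\|_1=\Omega(\sqrt n\,\|W\|_2)$.
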